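\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Rs}{\mathcal R}
\newcommand{\As}{\mathcal A}
\newcommand{\Ns}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\RI}{\mathrm{RI}}

\title{A Complier Threshold for Identification\\ in Multi-Arm RCTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
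We study how far the impossibility theorem of Kaji (2026) for experiments with \(K\ge3\) arms extends when potential outcomes are restricted. The answer turns on a critical share of full compliers. Below it, two populations whose effects are constant, with opposite signs at every margin, generate the same data. Above it, all average effects are identified under constant effects. They are also identified under rank invariance, given continuity conditions and a floor above the critical share at every rank. The critical share is zero under strict stability and \(\frac12-\frac12\tan^2\frac{\pi}{2K}\) under ordered monotonicity. For even \(K\ge6\), it is \(\frac12-\frac1{K-2}\) under both stability and unordered monotonicity. Under rational choice with costly deviation, it is exponentially close to one half, the bound that requires no behavioral assumption. We locate the exponent between \((\log3)/3\) and \(1/e\). The ordered case amounts to showing that the least real eigenvalue a stochastically monotone \(K\times K\) matrix can have is \(-\cos(\pi/K)\).
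\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a multi-arm randomized controlled trial (RCT) often end up in an arm they were not assigned to. \citet[Theorem~2]{kaji} shows how damaging this is. With three or more arms, a conventional RCT identifies no nontrivial average effect of one treatment against another, for any group, even if ordered monotonicity, unordered monotonicity, and strict stability all hold. His remedy is a new design that surveys subjects before randomization.

That theorem leaves potential outcomes unrestricted. A researcher whose experiment has already been run cannot add the survey and will usually restrict outcomes instead. She may assume constant effects and use two-stage least squares, or assume rank invariance and use instrumental variable (IV) quantile regression. With two arms and no defiers, any positive share of compliers justifies the first route, and compliers at every rank justify the second.

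Three arms are different. Suppose one third of the subjects take whatever they are assigned, one third move up by one arm when they can, and one third move down by one arm when they can. Everyone is ordered monotone, and everyone is rational in Kaji's choice model. Yet Table~\ref{tab:example} shows that assignment has no effect on the probability of receiving treatment~2. A constant gain from that treatment alone leaves no trace in the comparison of mean outcomes across assignments. Together, the two deviating types cancel the compliers as defiers would.

\begin{table}[ht]
\centering
\caption{Receipt probabilities with three ordered monotone types in equal shares.}\label{tab:example}
\small
\begin{tabular}{cccc}
\toprule
&\multicolumn{3}{c}{Treatment}\\
\cmidrule(lr){2-4}
Assignment&1&2&3\\
\midrule
1&\(2/3\)&\(1/3\)&\(0\)\\
2&\(1/3\)&\(1/3\)&\(1/3\)\\
3&\(0\)&\(1/3\)&\(2/3\)\\
\bottomrule
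\end{tabular}
\end{table}

Our first question is therefore how much of the impossibility survives strong restrictions on outcomes. Theorem~\ref{thm:threshold} answers with a threshold on the share of \emph{full compliers}, the subjects who accept every assignment. Below the threshold, even constant effects do not identify the sign of the effect at any margin. Above it, constant effects identify all average treatment effects (ATEs). So does rank invariance, under continuity conditions, if the share is met at every rank.

Our second question is where the threshold lies. A majority of full compliers suffices whatever the other subjects do, so the distance from one half measures what a compliance restriction contributes. Table~\ref{tab:main} collects the answers. Strict stability, which sends all of a subject's deviations to one arm, preserves the binary conclusion. Since Kaji's joint restriction includes it, his theorem cannot be extended to constant effects in that class once full compliers are present. Each of his other four restrictions admits the extension for the values of \(K\) shown. Their thresholds all approach one half, at three different speeds.

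\begin{table}[ht]
\centering
\caption{The critical share of full compliers.}\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Restriction&Arms&Critical share&Examples\\
\midrule
Strict stability&\(K\ge3\)&\(0\)&\\[2pt]
Stability&even \(K\ge6\)&\(\frac12-\frac1{K-2}\)&\(1/4\) at \(K=6\)\\[2pt]
Unordered monotonicity&even \(K\ge6\)&\(\frac12-\frac1{K-2}\)&\(1/4\) at \(K=6\)\\[2pt]
Ordered monotonicity&\(K\ge3\)&\(\frac12-\frac12\tan^2\frac{\pi}{2K}\)&\(1/3\), \(0.414\) at \(K=3,4\)\\[2pt]
Acyclicity&\(K\ge3\)&\(\frac12-\gamma_K\)&\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.94\textwidth}
\footnotesize\emph{Notes:} The last row has \(\frac14e^{-1-K/e}\le\gamma_K\le\frac12\,3^{2-K/3}\). Theorem~\ref{thm:stable} also gives the exact value under stability for odd \(K\ge7\).
\end{minipage}
\end{table}

Our third question is whether the observed first stage warns of the problem. Under constant effects it does, because failure requires a singular table of receipt probabilities. Under rank invariance it need not. Below the threshold, Proposition~\ref{prop:open} gives an open set of compliance patterns for which an ATE is unidentified. These patterns are consistent with observed compliance that is nearly perfect.

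The restrictions we compare come from \citet{ai}, \citet{hp}, \citet{bhmsv}, \citet{bht}, and \citet{kaji}, whose terminology we adopt. \citet{goff} characterizes the selection models that identify effects with unrestricted outcomes. With restricted outcomes, identification is known to follow from rank conditions \citep{np,ch}. \citet[Lemma~3.1]{feng} shows that full rank along the true quantile path gives global identification, and the positive half of Theorem~\ref{thm:threshold} uses that principle. Our contribution is to determine when behavioral assumptions deliver the rank condition, with matching counterexamples.

A second line of work derives identification under rank restrictions from monotonicity. \citet{vx} treat binary treatments. The closest multivalued result is that of \citet{fusejima}, who combines monotonicity inequalities for selected pairs of instrument values with a condition on their sign patterns. Our results show that neither ordered nor unordered monotonicity suffices by itself in general, even with a substantial share of full compliers at every rank.

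The ordered case is also a question about Markov chains, since its compliance tables are the stochastically monotone matrices. \citet{bs} study this class and note that its eigenvalues are real, and can be negative, at order three. \citet{vvg} describe its eigenvalue region through order three. We find the least real eigenvalue at every order, which to our knowledge is new beyond order three.

Some cases remain open. Our two exponents for acyclicity, about \(0.3662\) and \(0.3679\), do not coincide. We do not compute the threshold under stability for \(K=4,5\), and we treat unordered monotonicity only for even \(K\ge6\). We also leave aside a share exactly at the threshold.

Section~\ref{sec:setup} sets out the models. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:values} evaluates it. Proofs are in the appendices.

\section{Experiments with restricted outcomes}\label{sec:setup}

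The arms are \(\K=\{1,\ldots,K\}\), with \(K\ge3\). A subject has a compliance function \(R:\K\to\K\) and potential outcomes \(Y_1,\ldots,Y_K\). She is assigned \(Z\), receives \(D=R(Z)\), and has outcome \(Y=Y_D\). This notation builds in exclusion and the absence of interference. The researcher knows the law of \((Y,D,Z)\).

\begin{assumption}[Random assignment]\label{ass:random}
\(Z\) is independent of \((R,Y_1,\ldots,Y_K)\), and its fixed distribution gives every arm positive probability.
\end{assumption}

We write a compliance function as the list of its values. The full complier is the identity \(I\). For a function \(r\), let \(M_r\) be the matrix with entries \(\ind{r(z)=d}\), so that \(M_I\) is the identity matrix, also written \(I\). The \emph{compliance table} is
\[
\Pi=\E M_R,\qquad \Pi_{zd}=P(D=d\mid Z=z),\qquad (\Pi v)_z=\E v_{R(z)}.
\]

\subsection{Restrictions on compliance}

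\begin{definition}[Compliance restrictions]
A function \(r\) is \emph{ordered monotone} if it is nondecreasing, and \emph{stable} if \(r\circ r=r\). It is \emph{strictly stable} if it is constant on \(\{z:r(z)\ne z\}\), and \emph{acyclic} if all its cycles are fixed points. A collection \(\Rs\ni I\) is \emph{unordered monotone} if, for each \(d\), the basins \(r^{-1}(d)\), \(r\in\Rs\), are nested.
\end{definition}

Under each of the first four restrictions, the \emph{permitted collection} consists of all functions with the stated property. Under the fifth, every unordered monotone collection containing \(I\) is permitted. A population satisfies a restriction if its types lie in a permitted collection.

Strictly stable functions are stable. So are the members of an unordered monotone collection, because a nonempty basin of \(d\) is comparable with \(\{d\}\). Stable and ordered monotone functions are acyclic. Acyclicity is the exact content of rational choice with costly deviation: \(r\) is acyclic if and only if there are benefits \(B_d\) and costs \(C_{zd}>C_{zz}=0\), \(d\ne z\), such that each \(r(z)\) maximizes \(B_d-C_{zd}\) \citep[Theorem~3]{kaji}.

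\subsection{Restrictions on outcomes}

A population in which nobody responds to assignment satisfies many restrictions and reveals nothing about effects. We therefore pair each outcome model with a floor \(p\in(0,1)\) on the share of full compliers.

\begin{definition}[Outcome models]
Fix a compliance restriction. A population satisfying it belongs to the \emph{constant-effects model} \(\CE(p)\) if \(P(R=I)\ge p\) and \(Y_d=\varepsilon+\theta_d\), with \(\varepsilon\) integrable and \(\theta\) nonrandom.

It belongs to the \emph{rank-invariant model} \(\RI(p)\) if \(Y_d=q_d(U)\), where \(U\) is uniform on \((0,1)\) and each \(q_d\) is continuous, strictly increasing, and integrable, and if the probabilities \(P(R=r\mid U=u)\) have right limits at every \(u\in[0,1)\) and satisfy \(P(R=I\mid U=u)\ge p\).
\end{definition}

Both models allow compliance to depend on the level of outcomes. In \(\RI(p)\), write \(\Pi(u)=\E[M_R\mid U=u]\) for the \emph{conditional table}. A parameter is identified in a model if it agrees across members that generate the same law of \((Y,D,Z)\). Under constant effects, every group's ATE at the margin \((t,s)\) equals \(\theta_t-\theta_s\).

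\section{The complier threshold}\label{sec:threshold}

\subsection{Canceling the compliers}

Full compliers pass a vector \(v\) of treatment effects through to the assignment means unchanged. Other subjects cancel them by passing through a negative multiple of \(v\).

\begin{definition}[Reversal index and critical share]
The \emph{reversal index} \(\rho\) of a restriction is the largest \(\lambda\ge0\) such that \(-\lambda\) is an eigenvalue of the compliance table of some population satisfying it. The \emph{critical share} is \(p^*=\rho/(1+\rho)\).
\end{definition}

The maximum exists because the tables form a compact set and a constant function gives \(\lambda=0\). Since tables are stochastic matrices, \(\rho\le1\) and \(p^*\le1/2\). We will often work modulo constants: if a table \(Q\) satisfies \(Qv=\mu v+c\one\), with \(v\) nonconstant and \(\mu\ne1\), then adding a constant to \(v\) gives an eigenvector for \(\mu\).

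\begin{theorem}[Complier threshold]\label{thm:threshold}
Maintain Assumption~\ref{ass:random}. Let the restriction be strict stability, stability, ordered monotonicity, or acyclicity with \(K\ge3\), or unordered monotonicity with even \(K\ge6\). Let \(p\in(0,1)\).
\begin{enumerate}
\item[(i)] If \(p>p^*\), every \(\theta_t-\theta_s\) is identified in \(\CE(p)\). Every \(q_d\), and hence every population ATE, is identified in \(\RI(p)\).
\item[(ii)] If \(p<p^*\), there are a vector \(v\) with distinct coordinates and two populations in \(\CE(p)\cap\RI(p)\) with the same law of \(R\) and the same law of \((Y,D,Z)\), such that for every subject and every margin,
\[
Y_t-Y_s=v_t-v_s\ \text{ in the first},\qquad Y_t-Y_s=-(v_t-v_s)\ \text{ in the second}.
\]
\end{enumerate}
\end{theorem}

Part~(i) follows because the floor makes the relevant tables invertible. Part~(ii) needs more than a singular table. Singularity defeats the moment conditions for means, but constant effects also make the whole distribution of \(Y-\theta_D\) independent of assignment. The proof builds outcome densities for which this independence holds at both \(\theta=v\) and \(\theta=-v\), while the compliance restriction holds at every outcome level. The effects it produces may be small relative to the dispersion of outcomes.

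\begin{remark}[Intent-to-treat rankings]
The table \(\Pi^0\) constructed for part~(ii) satisfies \(\Pi^0v=0\) and has a complier share strictly above \(p\). Removing a few full compliers gives \((\Pi^0-\eta I)/(1-\eta)\), which maps \(v\) to a negative multiple of itself. Mean outcomes by assignment then rank all \(K\) arms in the reverse of the order in which every subject's outcomes rank them.
\end{remark}

\subsection{Failure with a strong first stage}

Under rank invariance, the relevant matrices are the unobserved conditional tables. A path of matrices can cross the singular set in a way that small perturbations do not remove. Let \(\As\) be the affine space of real \(K\times K\) matrices with unit row sums.

\begin{proposition}[Nonidentification on an open set]\label{prop:open}
Under the hypotheses of Theorem~\ref{thm:threshold}(ii), let \(J\subset(0,1)\) be a closed interval of positive length. There are a permitted collection \(\Rs\), a margin \((t,s)\), and a nonempty open set \(\mathcal U\subset C^1(J;\As)\) with two properties.
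\begin{enumerate}
\item[(i)] Each element of \(\mathcal U\) is the conditional table on \(J\) of a population in \(\RI(p)\) with types in \(\Rs\) and full compliance outside \(J\).
\item[(ii)] Every population in \(\RI(p)\) with types in \(\Rs\) and \(\Pi|_J\in\mathcal U\) is observationally equivalent to one in \(\RI(p)\) with a strictly larger \(\E[Y_t-Y_s]\).
\end{enumerate}
\end{proposition}

Taking \(J\) short makes the observed compliance table as close to the identity as desired. Thus the floor at every rank in Theorem~\ref{thm:threshold}(i) cannot be replaced by a high overall compliance rate.

\section{Thresholds for the compliance restrictions}\label{sec:values}

\subsection{Stable and unordered monotone compliance}

\begin{theorem}[Stable reversal]\label{thm:stable}
\leavevmode
\begin{enumerate}
\item[(i)] Under strict stability, \(\rho=0\).
\item[(ii)] Under stability with \(K\ge6\), \(\rho=1-1/\lfloor K/2\rfloor-1/\lceil K/2\rceil\).
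\item[(iii)] Under unordered monotonicity with even \(K\ge6\), \(\rho=1-4/K\), and some table has \(-\rho\) as a simple eigenvalue.
\end{enumerate}
\end{theorem}

A strictly stable subject never does worse when assigned to the best arm than when assigned to the worst. A stable subject can, because she may have two destinations. In the extremal population, the arms are split into two groups. Each subject accepts one arm from each group and meets any other assignment by crossing to the opposite group.

\begin{remark}[Few arms]
With three arms, stability and strict stability coincide. With four, give the stable types \((1,3,3,1)\), \((3,2,3,2)\), and \((4,4,3,4)\) the shares \(2/7\), \(2/7\), and \(3/7\). Their table maps \(v=(2,2,1,0)\) to \((8\cdot\one-v)/7\). Adding an arm that everyone accepts preserves the eigenvalue, so \(p^*\ge1/8\) under stability for \(K=4,5\).
\end{remark}

\subsection{Ordered monotone compliance}

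A stochastic matrix is \emph{stochastically monotone} if its rows increase in first-order stochastic dominance. Mixtures of ordered monotone functions have this property. Conversely, evaluating the quantile functions of the rows at one uniform variable expresses any such matrix as a mixture of this kind.

\begin{theorem}[Ordered reversal]\label{thm:ordered}
Every real eigenvalue of a stochastically monotone \(K\times K\) matrix is at least \(-\cos(\pi/K)\), and one such matrix has this number as a simple eigenvalue. Hence, under ordered monotonicity,
\[
\rho=\cos\frac{\pi}{K},\qquad p^*=\frac12-\frac12\tan^2\frac{\pi}{2K}.
\]
\end{theorem}

The two deviating types of Table~\ref{tab:example} attain the index for every \(K\). The work lies in showing that longer moves cannot do better. A monotone function can reverse the oscillations of a vector only by shifting them, and a shift loses some oscillation at the ends. We measure this loss at each amplitude and integrate. The result is a Dirichlet form, to which the discrete Wirtinger inequality applies.

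\subsection{Acyclic compliance}

\begin{theorem}[Acyclic reversal]\label{thm:acyclic}
Under acyclicity, \(e^{-1-K/e}\le1-\rho\le3^{2-K/3}\).
\end{theorem}

Since \(\frac12-p^*=(1-\rho)/(2+2\rho)\), this gives the last row of Table~\ref{tab:main}. With two arms, rationality excludes defiers and lowers the critical share from one half to zero. With many arms, it lowers the share by an exponentially small amount.

Three rational types suffice to show this. They share a single fixed point, which must be the favorite of each in the choice model. If the full compliers favor the same arm, a survey of favorites receives one answer from everyone, and conditioning on that answer leaves a singular table singular. In this example, the design of \citet{kaji} would have to change where subjects deviate in order to restore the rank condition.

\section{Conclusion}

Heterogeneous effects are not the only obstacle to identification in multi-arm experiments. Subjects who are individually monotone or rational can collectively offset the full compliers, and then even constant effects have unidentified signs. The critical share measures how many full compliers are needed to rule this out. Among the five restrictions studied here, strict stability is the only one for which any positive share is enough at every number of arms. For a researcher willing to restrict outcomes, a single deviation destination is therefore worth much more than either form of monotonicity.

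\appendix

\section{Identification and nonidentification}\label{app:id}

This appendix uses the simple eigenvalues in Theorems~\ref{thm:stable} and~\ref{thm:ordered}. Their proofs, in Appendix~\ref{app:rho}, do not depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
A table with complier share at least \(p\) has the form \(pI+(1-p)Q\), where \(Q\) is a table satisfying the same restriction. It is invertible because \(p/(1-p)>\rho\). In \(\CE(p)\), the vector of means \(\E[Y\mid Z=z]\) equals \(\Pi(\theta+\E[\varepsilon]\one)\), which identifies the differences of \(\theta\).

In \(\RI(p)\), every right limit \(\Pi(u+)\) is invertible for the same reason. Let an observationally equivalent member have quantile functions \(\tilde q_d\). Because full compliers are present at every rank, the support of \(Y\) given \(D=Z=d\) is the closure of the range of \(q_d\), and also of \(\tilde q_d\). Thus \(h_d=q_d^{-1}\circ\tilde q_d\) extends to an increasing homeomorphism of \([0,1]\).

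The second population satisfies \(P(Y\le\tilde q_D(u)\mid Z=z)=u\). Evaluate this observable probability in the first population and subtract \(\sum_d\int_0^u\Pi_{zd}=u\) to get
\begin{equation}\label{eq:path}
\sum_d\int_u^{h_d(u)}\Pi_{zd}(x)\,dx=0\qquad\text{for all }z,u.
\end{equation}
Let \(u_0\) be the largest number such that all \(h_d\) are the identity on \([0,u_0]\), and suppose \(u_0<1\). For \(u>u_0\), all \(h_d(u)\) exceed \(u_0\). As \(u\downarrow u_0\), equation~\eqref{eq:path} therefore reads
\[
[\Pi(u_0+)+o(1)]\,(h(u)-u\one)=0.
\]
Invertibility gives \(h(u)=u\one\) on a right neighborhood of \(u_0\), a contradiction. Hence \(\tilde q_d=q_d\) for all \(d\).
\end{proof}

The counterexamples start from a singular table that can be perturbed in every direction.

\begin{lemma}[An interior singular table]\label{lem:interior}
Under the hypotheses of Theorem~\ref{thm:threshold}(ii), there are a permitted collection \(\Rs\), a matrix \(\Pi^0\in\As\) with positive entries, an open neighborhood \(\Ns\) of \(\Pi^0\) in \(\As\), and affine functions \(\omega_r:\As\to\mathbb R\), \(r\in\Rs\), such that:
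\begin{enumerate}
\item[(a)] the kernel of \(\Pi^0\) is spanned by a vector \(v\) with distinct coordinates;
\item[(b)] for \(A\in\Ns\), the numbers \(\omega_r(A)\) form a probability distribution, \(\omega_I(A)>p\), and \(\sum_r\omega_r(A)M_r=A\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take a table \(Q_0\) with eigenvalue \(-\rho\). In the ordered and unordered cases, take the eigenvalue to be simple.

\textit{Step 1 (full dimension).} We use the collapses of \citet[Section~4.1]{kaji}. For each arm \(d\), list the arms starting from \(d\). A collapse sends an initial segment of this list to \(d\) and fixes the other arms. Successive collapses have matrices differing by \(\mathbf e_z(\mathbf e_d-\mathbf e_z)^\top\), where \(\mathbf e_z\) is a coordinate vector. Over all \(z\ne d\), these differences span the matrices with zero row sums.

Collapses are stable and acyclic. They are ordered monotone if the initial segments are intervals. Given an unordered monotone collection, we can choose each list so that all basins of \(d\) are initial segments, and adding the collapses then keeps the basins nested. In every case, \(Q_0\) thus lies in \(\mathcal P=\operatorname{conv}\{M_r:r\in\Rs\}\) for a permitted \(\Rs\) that contains the constant functions and whose matrices affinely span \(\As\).

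\textit{Step 2 (an interior negative eigenvalue).} We find \(Q\) in the interior of \(\mathcal P\) with an eigenvalue \(-\lambda<-p/(1-p)\). A simple real eigenvalue stays real under small real perturbations. In the ordered and unordered cases, any interior point close enough to \(Q_0\) therefore works.

In the stable and acyclic cases, \(\Rs\) contains the \(K(K-1)\) functions that move exactly one assignment. Their matrices and \(I\) affinely span \(\As\). For small \(\epsilon>0\), the matrix \(Q_1=(1-\epsilon)I+\epsilon\one\one^\top/K\) is a mixture of these with positive weights, so it is interior. Then \(Q=(1-\eta)Q_0+\eta Q_1\) is interior. Working modulo constants shows that it has the eigenvalue \(-(1-\eta)\rho+\eta(1-\epsilon)\). Take \(\eta>0\) small.

\textit{Step 3 (the kernel).} The matrix \(\bar\Pi=(\lambda I+Q)/(1+\lambda)\) is interior to \(pI+(1-p)\mathcal P\) and annihilates a nonconstant vector \(\bar v\). Choose \(v\) near \(\bar v\) with distinct coordinates. Let \(w\) be the demeaned \(v\), scaled so that \(w^\top v=1\), and put
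\[
\Pi^0=[(1-\eta)\bar\Pi+\eta I]\,(I-vw^\top)\in\As.
\]
The first factor is invertible for all small \(\eta>0\), which gives~(a). As \(v\to\bar v\) and \(\eta\to0\), we have \(\Pi^0\to\bar\Pi\). We may therefore take \(\Pi^0\) interior to \(pI+(1-p)\mathcal P\). It is then a mixture of all \(M_r\) with positive weights, the weight on \(I\) exceeding \(p\). In particular, its entries are positive. Since the \(M_r\) affinely span \(\As\), these weights extend to affine functions with \(\sum_r\omega_r(A)=1\) and \(\sum_r\omega_r(A)M_r=A\). Continuity gives~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Take the objects in Lemma~\ref{lem:interior}.

\textit{Step 1 (the observable densities).} Let \(a_d\) be the uniform distribution on \([-|v_d|,|v_d|]\), or the point mass at zero if \(v_d=0\). For smooth \(f\),
\begin{equation}\label{eq:difference}
f(x+v_d)-f(x-v_d)=2v_d\,(f'*a_d)(x).
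\end{equation}
Let \(b_d\) be the convolution of the \(a_k\) with \(k\ne d\), so that \(a=a_d*b_d\) does not depend on \(d\). With \(\delta_x\) the point mass at \(x\), define the probability measures
\[
n_z=\sum_d\Pi^0_{zd}\,b_d*\delta_{-v_d}.
\]
Let \(\phi_L\) be the density proportional to \((1+x^2/L^2)^{-2}\), and let \(\psi_z\) be its convolution with all \(n_{z'}\), \(z'\ne z\). The density \(\phi=\psi_z*n_z\) does not depend on \(z\). Set
\[
g_{zd}=\Pi^0_{zd}\,\psi_z*b_d.
\]
By construction, \(\sum_dg_{zd}(x+v_d)=\phi(x)\). By \eqref{eq:difference},
\[
\sum_d[g_{zd}(x+v_d)-g_{zd}(x-v_d)]=2(\Pi^0v)_z\,(\psi_z'*a)(x)=0.
\]
Hence both matrices \(A^\pm_{zd}(x)=g_{zd}(x\pm v_d)/\phi(x)\) belong to \(\As\).

\textit{Step 2 (the restriction).} Both \(\phi\) and \(g_{zd}(\cdot\pm v_d)/\Pi^0_{zd}\) are convolutions of \(\phi_L\) with probability measures on a bounded interval that does not depend on \(L\). The derivative \((\log\phi_L)'(x)=-4x/(L^2+x^2)\) is at most \(2/L\) in absolute value and vanishes at infinity. Consequently \(A^\pm(x)\to\Pi^0\) uniformly in \(x\) as \(L\to\infty\). For fixed \(L\), also \(A^\pm(x)\to\Pi^0\) as \(|x|\to\infty\). Fix \(L\) so that \(A^\pm(x)\in\Ns\) for all \(x\).

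\textit{Step 3 (the populations).} Draw \(\varepsilon\) from \(\phi\), and define the two populations by
\[
P(R=r\mid\varepsilon=x)=\omega_r(A^\pm(x)),\qquad Y_d=\varepsilon\pm v_d.
\]
The density \(\phi\) is positive and has a finite mean. The type probabilities are continuous in \(x\) and have limits at \(\pm\infty\). Thus both populations lie in \(\CE(p)\cap\RI(p)\), with \(U\) the rank of \(\varepsilon\). In each, the density of \((Y,D)\) at \((y,d)\) given \(Z=z\) is
\[
\phi(y\mp v_d)\,A^\pm_{zd}(y\mp v_d)=g_{zd}(y).
\]
Finally, \(\int A^\pm\phi=\Pi^0\) and \(\omega_r\) is affine, so \(P(R=r)=\omega_r(\Pi^0)\) in both.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
We construct a second solution of \eqref{eq:path}. As in \citet{cr}, we remove the trivial solution by dividing by the amplitude of the perturbation. Take the objects in Lemma~\ref{lem:interior} and a vector \(c\) outside the range of \(\Pi^0\). Write \(v^2\) for the coordinatewise square. Since \(K\ge3\), the vectors \(\one,v,v^2\) are linearly independent. Choose \(a,b\in\mathbb R^K\) with
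\[
a^\top\one=a^\top v=0,\quad a^\top v^2=2,\qquad b^\top\one=0,\quad b^\top v=1.
\]

\textit{Step 1 (a branch of solutions).} Let \(J_0\) be a closed interval of positive length in the interior of \(J\). For \(u\) near \(J_0\), \(A\in C^1(J;\As)\), small real \(\alpha\), and \(\xi\) near \(v\) with \(b^\top\xi=1\), define the continuously differentiable map
\[
\Psi_z(\alpha,\xi;u,A)=\sum_d\xi_d\int_0^1A_{zd}(u+x\alpha\xi_d)\,dx.
\]
Put \(A^0(u)=\Pi^0+\kappa u\,ca^\top\), with \(\kappa>0\) so small that \(A^0(J)\subset\Ns\). Then
\[
\Psi(\alpha,\xi;u,A^0)=A^0(u)\xi+\tfrac12\kappa\alpha(a^\top\xi^2)c,
\]
which vanishes at \((\alpha,\xi)=(0,v)\). Its derivative there, on the \(K\)-dimensional space where \(b^\top\dot\xi=0\), is
\begin{equation}\label{eq:derivative}
(\dot\alpha,\dot\xi)\longmapsto\Pi^0\dot\xi+\kappa(u\,a^\top\dot\xi+\dot\alpha)c.
\end{equation}
If this is zero, the choice of \(c\) forces \(\Pi^0\dot\xi=0\), so \(\dot\xi=0\) and then \(\dot\alpha=0\). The derivative is therefore invertible. By the implicit function theorem and compactness of \(J_0\), the equation \(\Psi=0\) has a \(C^1\) solution \((\alpha,\xi)(u,A)\) for \(u\in J_0\) and \(A\) near \(A^0\). As \(A\to A^0\), this solution tends to the constant \((0,v)\) in \(C^1(J_0)\).

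\textit{Step 2 (the open set).} Perturb \(A^0\) in the direction \(\beta(u)cb^\top\), where \(\beta\) is a polynomial. This adds \(\beta(u)c\) to \eqref{eq:derivative}, so the directional derivative of \(\alpha\) is \(-\beta(u)/\kappa\). Take \(\beta\) positive at the endpoints of \(J_0\) and negative at its midpoint. Within a small open neighborhood of \(A^0\), let \(\mathcal U\) consist of those \(A\) for which \(\alpha\) is negative at both endpoints and positive at the midpoint. This set is open, and it is nonempty however small the neighborhood is. Its elements take values in \(\Ns\). Using the type probabilities \(\omega_r(A(u))\) on \(J\) proves~(i).

\textit{Step 3 (the second population).} Take a population as in~(ii), and put \(A=\Pi|_J\). Let \((u_1,u_2)\) be the component of \(\{\alpha>0\}\) containing the midpoint. Define \(h_d(u)=u+\alpha(u)\xi_d(u)\) on this interval and \(h_d(u)=u\) elsewhere. If the neighborhood is small, each \(h_d\) is an increasing, piecewise \(C^1\) homeomorphism. The equation \(\alpha\Psi=0\) is \eqref{eq:path}. Differentiating it shows that
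\[
\tilde A_{zd}(u)=A_{zd}(h_d(u))\,h_d'(u),\qquad u\in(u_1,u_2),
\]
has unit row sums. This matrix is uniformly close to \(A^0(u)\), so it lies in \(\Ns\).

Give the second population the quantile functions \(q_d\circ h_d\). Give it the type probabilities \(\omega_r(\tilde A(u))\) on \((u_1,u_2)\) and the original ones elsewhere. It belongs to \(\RI(p)\). The change of variables \(x=h_d(u)\) shows that every \(P(Y\le y,D=d\mid Z=z)\) is unchanged. Since \(\Pi^0\) has positive entries and annihilates \(v\), there are arms with \(v_t>0>v_s\). On \((u_1,u_2)\) we then have \(h_t(u)>u>h_s(u)\), so \(\E[Y_t-Y_s]\) strictly increases.
\end{proof}

\section{Reversal indices}\label{app:rho}

Each upper bound on \(\rho\) starts from a random compliance function \(R\) and a nonzero vector \(v\) such that
\begin{equation}\label{eq:eigen}
\E v_{R(z)}=-\lambda v_z\quad\text{for all }z,\qquad 0<\lambda\le1.
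\end{equation}
Such a vector is nonconstant.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For~(i), let \(t\) maximize and \(s\) minimize \(v\). If \(R\) fixes \(t\) or \(s\), then \(v_{R(t)}\ge v_{R(s)}\). Otherwise strict stability gives \(R(t)=R(s)\). Averaging yields \(-\lambda(v_t-v_s)\ge0\), which is impossible. For the other parts, write \(\sigma=1/\lfloor K/2\rfloor+1/\lceil K/2\rceil\).

\textit{Step 1 (construction).} Split \(\K\) into sets \(A,B\) of sizes \(a=\lfloor K/2\rfloor\) and \(b=\lceil K/2\rceil\). Draw \(i\in A\) and \(j\in B\) with uniform marginals. Let \(R\) fix \(i\) and \(j\), send the rest of \(A\) to \(j\), and send the rest of \(B\) to \(i\). This function is stable. The probability of receiving an arm in \(A\) is \(1/a\) from assignments in \(A\) and \(1-1/b\) from assignments in \(B\). Modulo constants, the table thus multiplies the indicator of \(A\) by \(-(1-\sigma)\).

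For even \(K\), match \(A\) with \(B\) and let \(j\) be the partner of \(i\). Each arm is then in the range of exactly one of the \(a\) types, and its basin under that type contains it. Together with \(I\), these types are unordered monotone. In blocks of size \(a\), their table is
\[
\frac1a\begin{pmatrix}I&\one\one^\top-I\\ \one\one^\top-I&I\end{pmatrix}.
\]
Its eigenvalues are \(1\) and \(-(1-2/a)\), once each, and \(0\) and \(2/a\), each \(a-1\) times. Since unordered monotone types are stable, it remains to prove \(\lambda\le1-\sigma\) under stability.

\textit{Step 2 (the extreme destinations).} Let \(\overline z\) and \(\underline z\) maximize and minimize \(v\) over the range of \(R\). Both are fixed points of \(R\). Put \(g=v_{\overline z}-v_{\underline z}\). We have \(\E g>0\), since otherwise the left side of \eqref{eq:eigen} would not depend on \(z\). Define
\[
\alpha_z=\frac{\E[g\ind{\overline z=z}]}{\E g},\qquad
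\beta_z=\frac{\E[g\ind{\underline z=z}]}{\E g},\qquad
t_z=\frac{\E[v_{\overline z}-v_{R(z)}]}{\E g}=\frac{\E v_{\overline z}+\lambda v_z}{\E g}.
\]
Both \(\alpha\) and \(\beta\) are probability vectors. The difference \(v_{\overline z}-v_{R(z)}\) lies in \([0,g]\). It equals \(0\) when \(z=\overline z\) and \(g\) when \(z=\underline z\). Therefore
\[
\beta_z\le t_z\le1-\alpha_z,\qquad
\sum_zt_z(\alpha_z-\beta_z)=\lambda\,\frac{\E g^2}{(\E g)^2}\ge\lambda.
\]
Put \(d_z=|\alpha_z-\beta_z|\), \(o_z=\min(\alpha_z,\beta_z)\), and \(m=\frac12\sum_zd_z\in(0,1]\). Then \(o:=\sum_zo_z=1-m\). Use the upper bound on \(t_z\) where \(\alpha_z\ge\beta_z\) and the lower bound elsewhere. This gives
\begin{equation}\label{eq:stablebound}
\lambda\le m-\sum_zd_z^2-\sum_zd_zo_z.
\end{equation}

\textit{Step 3 (optimization).} The sets \(\{\alpha_z\ge\beta_z\}\) and \(\{\alpha_z<\beta_z\}\) partition \(\K\), and \(d_z\) sums to \(m\) on each. Now let \(a,b\) denote their sizes, labeled so that \(y=\min_zd_z\) is attained in the set of size \(a\). With \(s=1/a+1/b\ge\sigma\), we have
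\[
\sum_zd_z^2\ge sm^2+(m/a-y)^2.
\]
If \(K\ge8\), then \(\sigma\le1/2\), so \(\lambda\le m-\sigma m^2\le1-\sigma\).

Let \(K\in\{6,7\}\). If \(\min(a,b)\le2\), then \(\lambda\le m-sm^2\le1/(4s)\). This is at most \(1/3=1-\sigma\) for \(K=6\), and at most \(5/14<5/12=1-\sigma\) for \(K=7\). Otherwise \(a,b\in\{3,4\}\) and \(s=\sigma\). We have \(\sum_zd_zo_z\ge oy\) and \((m/a-y)^2+oy\ge om/a-o^2/4\). Substituting these and \(m=1-o\) into \eqref{eq:stablebound} gives
\[
\lambda\le1-\sigma-o\Bigl(1-\frac1a-\frac2b\Bigr)-o^2\Bigl(\frac1b-\frac14\Bigr)\le1-\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Mix \(z\mapsto\min(z+1,K)\) and \(z\mapsto\max(z-1,1)\) equally. For \(j=0,\ldots,K-1\), the vector with coordinates \(\cos(j\pi(z-\frac12)/K)\) has eigenvalue \(\cos(j\pi/K)\). These eigenvalues are distinct, and the last is \(-\cos(\pi/K)\).

For the converse, let \eqref{eq:eigen} hold with \(R\) nondecreasing. We prove \(\lambda\le\cos(\pi/K)\) for every \(K\ge2\). Steps~1 and~2 associate a unimodal sequence with \(v\). Steps~3 and~4 give an inequality at each amplitude \(h\), and Step~5 integrates it.

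\textit{Step 1 (alternation).} Suppose \(v_z=\gamma v_{z-1}+(1-\gamma)v_{z+1}\) for some \(1<z<K\) and \(\gamma\in[0,1]\). Follow \(R\) by an independent map that fixes all other arms and sends \(z\) to \(z-1\) with probability \(\gamma\) and to \(z+1\) otherwise. The composition is nondecreasing, satisfies \eqref{eq:eigen}, and never takes the value \(z\). We can thus delete \(z\), and \(v\) remains nonconstant. Since \(\cos(\pi/K)\) increases in \(K\), we may assume that every interior arm is a strict local maximum or a strict local minimum of \(v\).

\textit{Step 2 (a unimodal sequence).} Let \(\ell_z\) be the maximum minus the minimum of \(v\) on \([1,z]\). Let \(r_z\) be the same quantity on \([z,K]\), and put \(H=\ell_K=r_1>0\). Call \(z>1\) a \emph{left record} if \(\ell_z>\ell_{z-1}\), and \(z<K\) a \emph{right record} if \(r_z>r_{z+1}\).

The numbers of left and right records sum to at most \(K\). To see this, choose a global maximizer and a global minimizer, and call them \(z^-<z^+\) in order of position. By Step~1, an arm that is a record of both kinds is the unique global maximizer or the unique global minimizer, so it is \(z^-\) or \(z^+\). If \(z^-\) is such an arm, then \(z^->1\) and \(r_2=H\), so arm~1 is a record of neither kind. The same holds for \(z^+\) and arm~\(K\). This proves the count.

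We can therefore form \(b_0,\ldots,b_K\) by listing the distinct values of \(\ell\) from \(0\) up to \(H\), repeating \(H\) as often as needed, and listing the remaining distinct values of \(r\) down to \(0\). Then \(b_0=b_K=0\) and
\[
S:=\sum_{j=1}^K(b_j-b_{j-1})^2=\sum_{z=2}^K(\ell_z-\ell_{z-1})^2+\sum_{z=1}^{K-1}(r_z-r_{z+1})^2.
\]
Fix \(h\in(0,H)\) different from every \(|v_z-v_{z'}|\). Let \(m\) be the first arm with \(\ell_m>h\), and \(m'\) the last with \(r_{m'}>h\). At most \((m-2)+(K-1-m')\) of \(b_1,\ldots,b_{K-1}\) are below \(h\), and at least one equals \(H\). Hence
\begin{equation}\label{eq:count}
N(h):=\#\{j:b_j>h\}\ge\max(1,\,m'-m+2).
\end{equation}

\textit{Step 3 (oscillations larger than \(h\)).} We use the standard construction behind truncated variation \citep[see][]{lochowski}. There are a vector \(g\) with \(|v_z-g_z|\le h/2\) for all \(z\), arms \(z_0<\cdots<z_k\) with \(k\ge1\), and alternating signs \(s_0,\ldots,s_k\), such that:
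\begin{enumerate}
\item[(a)] \(v_{z_i}-g_{z_i}=s_ih/2\) for \(0\le i\le k\);
\item[(b)] \(s_ig\) is nondecreasing and nonconstant on \([z_{i-1},z_i]\) for \(1\le i\le k\);
\item[(c)] \(g\) is constant on \([1,z_0]\) and on \([z_k,K]\).
\end{enumerate}
Indeed, after changing the sign of \(v\) if necessary, \(v_m\) exceeds all earlier values. Let \(z_0\) minimize \(v\) on \([1,m-1]\), put \(s_0=-1\), and set \(g=v_{z_0}+h/2\) on that interval. For \(z\ge m\), let \(g_z\) be the point of \([v_z-h/2,v_z+h/2]\) nearest to \(g_{z-1}\). Then \(g\) moves up at \(m\). After an upward move \(v-g=h/2\), and after a downward move \(v-g=-h/2\). Divide the moves into maximal runs of one direction. Let \(z_i\) be the position of the last move in run \(i\), and \(s_i\) its direction. This gives (a)--(c).

Properties (a)--(c) are symmetric under reversing the order of the arms. By~(c), we may take \(z_0\) to be the first arm with value \(v_{z_0}\), and \(z_k\) the last arm with value \(v_{z_k}\).

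Consider the left end, and suppose \(s_0=-1\); the other case follows by changing signs. On \([1,z_1]\) we have \(g\ge g_1=v_{z_0}+h/2\), and so \(v\ge v_{z_0}\). Also \(\ell_{z_0}\le h<v_{z_1}-v_{z_0}\). It follows that
\begin{equation}\label{eq:left}
z_0<m\le z_1,\qquad v_m=v_{z_0}+\ell_m,\qquad v_y\le v_{z_0}+\ell_{m-1}\quad(y<m).
\end{equation}
In particular, \(z_0\) is the first arm in \([1,m-1]\) whose value is farthest from \(v_m\), so it depends on \(h\) only through \(m\). By symmetry, \(z_{k-1}\le m'<z_k\), and \(z_k\) depends on \(h\) only through \(m'\). If \(k\ge2\), then \(k-2\le z_{k-1}-z_1\le m'-m\). By \eqref{eq:count}, in all cases
\begin{equation}\label{eq:k}
k=k(h)\le N(h).
\end{equation}

\textit{Step 4 (the loss at the ends).} Write \(V[x,y]=\sum_{x<z\le y}|g_z-g_{z-1}|\) and \(f=v-g\). Define the linear functional
\[
\Lambda_h(w)=\sum_{i=1}^ks_i(w_{z_i}-w_{z_{i-1}})=s_0w_{z_0}+s_kw_{z_k}+2\sum_{i=1}^{k-1}s_iw_{z_i}.
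\]
By (a)--(c), \(\Lambda_h(v)=V[1,K]+kh\). Put \(y=R(z_0)\) and \(y'=R(z_k)\). Because \(R\) is nondecreasing, \(\Lambda_h(g\circ R)\ge-V[y,y']\). Because \(|f|\le h/2\), we have \(\Lambda_h(f\circ R)\ge s_0f_y+s_kf_{y'}-(k-1)h\). Adding,
\[
\Lambda_h(v)+\Lambda_h(v\circ R)\ge\Bigl(V[1,y]+\frac h2+s_0f_y\Bigr)+\Bigl(V[y',K]+\frac h2+s_kf_{y'}\Bigr).
\]
We bound the first bracket using \eqref{eq:left}, again with \(s_0=-1\). If \(y\ge m\), it is at least \(g_m-g_1\ge\ell_m-h\). If \(y<m\), it is at least \(h/2-v_y+g_1\ge h-\ell_{m-1}\). The second bracket is symmetric.

Let \(\mu_m=P(R(z_0)\ge m)\) and \(\nu_{m'}=P(R(z_k)\le m')\). By Step~3, these depend on \(h\) only through their subscripts. Taking expectations and using \eqref{eq:eigen} gives
\begin{equation}\label{eq:level}
\begin{split}
(1-\lambda)\Lambda_h(v)\ge{}&\mu_m(\ell_m-h)+(1-\mu_m)(h-\ell_{m-1})\\
&+\nu_{m'}(r_{m'}-h)+(1-\nu_{m'})(h-r_{m'+1}).
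\end{split}
\end{equation}

\textit{Step 5 (integration).} Over \(h\in(\ell_{m-1},\ell_m)\), the first two terms on the right of \eqref{eq:level} integrate to \((\ell_m-\ell_{m-1})^2/2\), whatever \(\mu_m\) is. The last two terms behave in the same way. Thus
\[
(1-\lambda)\int_0^H\Lambda_h(v)\,dh\ge S/2.
\]
To bound the integral, let \(T(h)\) be the maximum of \(\sum_{i=1}^n(|v_{x_i}-v_{x_{i-1}}|-h)\) over \(n\ge1\) and arms \(x_0<\cdots<x_n\). This function is convex and piecewise linear, and \(T(H)=0\). Since \(|v-g|\le h/2\), every such sum is at most \(V[1,K]\), and \(z_0,\ldots,z_k\) attains this value. Hence \(T(h)=V[1,K]\) and \(T'(h)=-k(h)\) for all but finitely many \(h\). Integration by parts and \eqref{eq:k} give
\[
\int_0^H\Lambda_h(v)\,dh=\int_0^H[T(h)+hk(h)]\,dh=2\int_0^Hhk(h)\,dh\le2\int_0^HhN(h)\,dh=\sum_jb_j^2.
\]
The discrete Wirtinger inequality \citep{ftt} states that \(b_0=b_K=0\) implies \(S\ge2(1-\cos(\pi/K))\sum_jb_j^2\). Combining the three inequalities yields \(1-\lambda\ge1-\cos(\pi/K)\). The formula for \(p^*\) is the half-angle identity.
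\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
\textit{Step 1 (construction).} The inequality \(1-\rho\le3^{2-K/3}\) is trivial for \(K\le6\). For \(K\ge7\), put \(m=\lfloor(K-1)/3\rfloor\ge2\). Label \(3m\) arms by \((j,l)\), with column \(j\in\{1,2,3\}\) and level \(l\in\{1,\ldots,m\}\). Choose one remaining arm as the hub.

Type \(j\) sends \((j,l)\) to \((j,l+1)\) for \(l<m\). It sends \((j,m)\) and all unlabeled arms, including the hub, to the hub. For \(i\ne j\), it sends \((i,l)\) to \((j,l^*)\), where \(l^*\in\{1,2\}\) has parity opposite to \(l\). Every orbit ends at the hub, so the three types are acyclic. Let \(Q\) be the table of their equal mixture.

For \(a\in\mathbb R^m\), put \(v_{(j,l)}=(-1)^la_l\) and \(v=0\) on unlabeled arms. Then \(Qv\) has the same form with \(a\) replaced by \(-Ba\), where
\[
(Ba)_l=\tfrac13a_{l+1}+\tfrac23a_{l^*},\qquad a_{m+1}:=0.
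\]
The matrix \(B\) is nonnegative, so its spectral radius is one of its eigenvalues and is therefore at most \(\rho\). For the test vector \(a_l=1-3^{l-m-1}\ge2/3\),
\[
(Ba)_l\ge\tfrac13(1-3^{l-m})+\tfrac23(1-3^{1-m})=a_l-2\cdot3^{-m}\ge(1-3^{1-m})a_l.
\]
By the Collatz--Wielandt bound, the spectral radius is at least \(1-3^{1-m}\). Since \(m\ge K/3-1\), we obtain \(1-\rho\le3^{2-K/3}\).

\textit{Step 2 (a budget for each arm).} Let \eqref{eq:eigen} hold with \(R\) acyclic and \(\max_z|v_z|=1\). Fix any \(\delta>1-\lambda\), and put
\[
x_z=1-|v_z|,\qquad X_z=\begin{cases}x_{R(z)},&R(z)\ne z,\\1,&R(z)=z.\end{cases}
\]
In both cases \(-\operatorname{sign}(v_z)v_{R(z)}\le1-X_z\). Taking expectations gives \(\lambda(1-x_z)\le1-\E X_z\), and so
\begin{equation}\label{eq:budget}
\E X_z\le x_z+\delta.
\end{equation}

\textit{Step 3 (following an orbit).} For \(x,X\ge0\),
\begin{equation}\label{eq:log}
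\log\frac{X+e\delta}{x+e\delta}\le\frac{X}{e(x+\delta)}.
\end{equation}
To verify this, put \(t=\delta/(x+\delta)\in(0,1]\). The inequality \(\log y\le y/e\) and concavity of the logarithm give, respectively,
\[
\log\frac{X+e\delta}{x+\delta}\le\frac{X}{e(x+\delta)}+t,\qquad
\log\frac{x+e\delta}{x+\delta}=\log(1+(e-1)t)\ge t.
\]
Subtracting proves \eqref{eq:log}.

Start at an arm with \(x_z=0\) and iterate \(R\). By acyclicity, the orbit visits distinct arms and ends at a fixed point. Sum \eqref{eq:log} over these arms with \((x,X)=(x_z,X_z)\). The left sides telescope, and the right sides are nonnegative at every arm. Hence
\[
\log\frac{1+e\delta}{e\delta}\le\sum_{z\in\K}\frac{X_z}{e(x_z+\delta)}.
\]
By \eqref{eq:budget}, the right side has expectation at most \(K/e\). Thus \(\delta>e^{-1-K/e}\). Letting \(\delta\downarrow1-\lambda\) completes the proof.
\end{proof}

\end{document}
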